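# Seeded Graph Matching in Constant Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Mossel and Xu showed that two correlated Erdős–Rényi graphs of average degree $\Theta(n^a)$ can be matched exactly from $O(n^{1-a\lfloor 1/a\rfloor}\log n)$ seeds. Their algorithm can be run by a Boolean circuit of polynomial size and constant depth. We determine how far any such circuit can reduce the number of seeds. The answer depends on the arithmetic of $a$.

If $a$ is irrational, $n^{\Omega(1)}$ seeds are necessary, and $n^\kappa$ seeds suffice for every $\kappa>0$. If moreover $a$ is not a Liouville number, the depth required for $n^\kappa$ seeds, at any sufficiently large fixed polynomial size, is $\Theta(\log\log(1/\kappa))$. If $a<1$ is rational, no seeds are needed. If $a=1$, there is a sharp threshold at $(\log n)/J$ seeds, for an explicit constant $J$. All results hold at every constant correlation, and the lower bounds are unconditional.

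## 1 Introduction

This paper asks how many correctly matched vertex pairs must be revealed before two correlated random graphs can be aligned in constant parallel time. We use the model of Mossel and Xu [MX] with a fixed number of seeds.

**Definition 1 (Seeded graph matching).** Draw $G_0\sim\mathcal G(n,p)$. Form $G_1^*$ and $G_2$ by keeping each edge of $G_0$ with probability $s$, independently in the two graphs. Relabel $G_1^*$ by a uniform permutation $\pi$ to obtain $G_1$. We observe $G_1$, $G_2$ and the list of pairs $(v,\pi(v))$ for $K$ random vertices $v$, called seeds. The goal is to recover $\pi$.

Throughout,
$$np=bn^a,\qquad \beta=1-a,\qquad q=ps,$$
where $a,b,s\in(0,1]$ are fixed, and $b<1$ if $a=1$.

**Definition 2 (Circuits).** A $(c,d)$-circuit has at most $n^c$ gates, inputs included, and at most $d$ layers of AND and OR gates of unbounded fan-in. Wires may be negated. A matching circuit reads both adjacency matrices and the seed list, and outputs a label $\hat\pi(v)$ in binary for each $v$. Circuits may depend arbitrarily on $n$ and need not treat vertices symmetrically.

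Theorem 4 of [MX] recovers $\pi$ from
$$O\big(n^{1-a\lfloor1/a\rfloor}\log n\big)\tag{1}$$
seeds when $b$ is small. The algorithm counts the seeds within distance $\lfloor 1/a\rfloor$ of both vertices of a candidate pair. True and false counts differ by a constant factor, so approximate counting turns it into a constant-depth circuit. The exponent in (1) is also that of the metric dimension of $\mathcal G(n,p)$ [BMP], so fewer seeds cannot even separate all vertices by distances.

Later algorithms use fewer seeds but rely on accurate sums, which constant-depth circuits cannot compute in general. Wang, Wang and Wang [WWW] improved (1) in part of the range by counting subgraphs. Seedless polynomial-time algorithms were found at high correlation [MRT], above Otter's threshold [MWXY], and, for polynomial degrees, at every constant correlation by Ding and Li [DL]. The low-degree evidence of hardness in [DDL, Li] concerns vanishing correlation or degree $n^{o(1)}$, and does not apply here. This leaves the following question.

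**Question 1.** Can (1) be improved without leaving constant depth? If so, how far, and is the special role of the exponents $a=1/k$ real?

### 1.1 Main Results

We begin with irrational exponents. Write $\|x\|$ for the distance from $x$ to the nearest integer. An irrational $a$ is *non-Liouville* if, for some $C\ge1$,
$$\|m\beta\|\ge(2m)^{-C}\quad\text{for all }m\ge1.\tag{2}$$
This holds for almost every $a$ and for every algebraic irrational.

**Theorem 1.** Let $a$ be irrational.

1. For all $c,d$ there is $\kappa>0$ such that, given at most $n^\kappa$ seeds, every $(c,d)$-circuit matches any given unseeded vertex correctly with probability $O(n^{-\kappa})$.
2. There is $c_0=c_0(a)$ with the following property. For every $\kappa\in(0,1)$ there is a constant $d$ such that a $(c_0,d)$-circuit recovers $\pi$ with high probability from $\lceil n^\kappa\rceil$ seeds.
3. Suppose $a$ is non-Liouville, and fix $c\ge c_0$. The least $d$ for which $(c,d)$-circuits recover $\pi$ with high probability from $\lceil n^\kappa\rceil$ seeds is $\Theta(\log\log(1/\kappa))$ as $\kappa\to0$.

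At rational exponents the obstruction disappears.

**Theorem 2.** If $a<1$ is rational, then a circuit of polynomial size and constant depth recovers $\pi$ with high probability without seeds.

For $a=1/k$ with $k\ge2$, this replaces the $n^{O(\log n)}$ enumeration of seeds in [MX] by a polynomial one.

Finally, let $a=1$. Denote by $p_{xy}$ the joint law of two corresponding edge indicators, so that $p_{11}=qs$, $p_{10}=p_{01}=q(1-s)$ and $p_{00}=1-2q+qs$. With $q_1=q$ and $q_0=1-q$, put
$$\lambda(x,y)=\frac{p_{xy}}{q_xq_y},\qquad \psi(r)=\log\sum_{x,y}q_xq_y\lambda(x,y)^r,\qquad J=\inf_{r>2}\frac{\psi(r)}{r-2}.$$
Jensen's inequality gives $J\ge I>0$, where $I$ is the mutual information of $(p_{xy})$.

**Theorem 3.** Let $a=1$ and fix $\epsilon>0$.

1. If $K\le(1-\epsilon)(\log n)/J$, every circuit of polynomial size and constant depth matches any given unseeded vertex correctly with probability $n^{-\Omega(1)}$.
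2. If $K\ge(1+\epsilon)(\log n)/J$, some such circuit recovers $\pi$ with high probability.

Thus (1) has the optimal order at $a=1$. For two isomorphic copies of $\mathcal G(n,1/2)$, the threshold is $\log_2n$. The lower bounds are specific to constant depth: by [DL], they do not extend to polynomial time.

### 1.2 Key Algorithmic Ideas and Analysis Techniques

Our algorithms replace the path from a vertex to a seed by a more general gadget. A suitably balanced gadget with $e$ edges and $k$ internal vertices appears with probability about $n^{-\theta}$, where $\theta=\beta e-k$. About $n^\theta$ seeds then suffice. Paths realize only the approximations $(e-1)/e$ to $\beta$. We realize every lower Stern–Brocot approximation by a nested gadget, which has $O(\log\log e)$ levels under (2). For $a=\sqrt2-1$, the exponent $0.172$ in (1) falls to $0.101$ with seven edges and to $0.029$ with twelve.

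For the lower bounds we turn the correlation on continuously. The derivative of a circuit's acceptance probability is controlled by its sensitivity to a matched pair of edges. The derivative of that sensitivity is controlled by two matched pairs, and so on. At zero correlation, the quantity for $m$ pairs is $n^{-\Omega(m)}$. This is where irrationality and the number of seeds enter. We close the system of inequalities by induction over the gates.

The rational–irrational distinction originates in the first-order zero–one law of Shelah and Spencer [SS]. Hershko and Zhukovskii [HZ] proved that, for non-Liouville exponents, first-order sentences need quantifier depth $\Omega(\log\log\log n)$ to distinguish two independent random graphs. That is the closest precedent we know for Theorem 1(3). It concerns formulas without access to vertex labels, and involves neither seeds nor matching.

Sensitivity to planted subgraphs and the reduction to fan-in $n^\epsilon$ come from Rossman [Ro]; see also [LRR]. The evenly spaced gadget of Section 2.2 follows Ruciński and Vince [RV]. Barak et al. [BCL+] used balanced subgraphs to produce seeds, and our label classes are a form of color coding [AYZ].

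## 2 Our Algorithms

Every comparison of a count with a threshold is made by the approximate counter of Appendix B. The counts that matter will differ from their thresholds by a constant factor. If a search finds no candidate, its output is arbitrary.

### 2.1 An Algorithm Based on Balanced Gadgets

Let $a<1$. A *gadget* $H$ is a simple graph without isolated vertices. It has $\ell\ge2$ pairwise non-adjacent terminals $y_0,\dots,y_{\ell-1}$, together with $k\ge1$ internal vertices and $e$ edges. For $F\subseteq E(H)$, let
$$\operatorname{ex}(F)=\#\{\text{internal vertices touched by }F\}-\beta|F|.$$
We call $H$ *balanced with deficiency* $\theta\in[0,1)$ if $\operatorname{ex}(E(H))=-\theta$ and $\operatorname{ex}(F)>0$ for every nonempty proper subset $F$. Set
$$N=\lceil n^\theta\log^{3/2}n\rceil,\qquad \mu=\Big(\frac n{3k}\Big)^kq^e,\qquad T=N(1-\exp(-2\mu)).$$
Then $\mu=\Theta(n^{-\theta})$ and $T=\Theta(\log^{3/2}n)$.

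**Algorithm 1 (Matching by gadgets),** with a small constant $\eta>0$.

1. Fix disjoint sets $X^h$ of $\lfloor n/(3k)\rfloor$ labels, one for each internal vertex $h$. Fix $N$ tuples of $\ell-1$ distinct seeds, no two with the same underlying set.
2. For each unseeded $u\in V(G_i)$, compute the set $W_i(u)$ of tuples $\tau$ for which $G_i$ contains a copy of $H$ with terminals $(u,\tau)$ and with each internal vertex $h$ at an unseeded vertex of $X^h$.
3. For unseeded $v$, let $\phi(v)$ be the first unseeded $u$ with $|W_1(u)\cup W_2(v)|\le(1-\eta)T$. On seeds, set $\phi=\pi$.
4. *Cleanup.* Repeat $\lfloor1/a\rfloor+1$ times, for all $v$ in parallel: replace $\phi(v)$ by the first $u$ for which at least $nps^2/2$ vertices $w$ satisfy $vw\in G_2$ and $u\phi(w)\in G_1$.

Steps 3 and 4 have size $n^{O(1)}$ and depth $O(1/a)$, with absolute implied constants.

### 2.2 Graph Matching without Seeds

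For rational $a<1$, write $a=\ell/(k+\ell)$ with $k\ge3$ and $\ell\ge8$. Let $H$ be a cycle on $\{0,\dots,k-1\}$, with terminal $y_i$ attached to vertex $\lfloor ik/\ell\rfloor$. This gadget has deficiency zero, so $K_0=\lceil\log^{1/4}n\rceil$ seeds supply enough tuples. We will show that some set of $K_0$ correct seeds can be described with $O(\log n)$ bits.

**Algorithm 2 (Matching by short guesses).**

1. Enumerate all guesses. A guess specifies, for each graph, an $\ell$-tuple of vertices and $K_0$ residue classes, each modulo a prime at most $\exp(2\sqrt{\log n})$.
2. In each graph, take as the $i$-th seed the first vertex in the $i$-th residue class that is internal to a copy of $H$ with the guessed terminals. Run Algorithm 1.
3. Select the first output that is a bijection and maps at least $(1-s^2/24)n^2ps^2/2$ edges of $G_2$ to edges of $G_1$. Apply the cleanup to it.

There are $n^{2\ell+o(1)}$ guesses, so the circuit has polynomial size and constant depth.

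### 2.3 An Algorithm in the Constant Density Regime

Let $a=1$. The *row* of an unseeded vertex is its vector of adjacencies to the seeds. For rows $\xi,\xi'$, let $L(\xi,\xi')=\prod_{i\le K}\lambda(\xi_i,\xi_i')$. Write $L_{uv}$ for its value on the rows of $u\in V(G_1)$ and $v\in V(G_2)$.

**Algorithm 3 (Matching through exceptional pairs),** with a constant $y$.

1. Keep $K=\lceil(1+\epsilon)(\log n)/J\rceil$ seeds. Let $\mathcal L$ be the set of unseeded pairs with $L_{uv}\ge\exp(Ky)$, and let $\rho$ be the probability that a true pair belongs to $\mathcal L$.
2. Match each unseeded $v$ to the first unseeded $u$ for which at least $(qs+q^2)n\rho/2$ pairs $(u',v')\in\mathcal L$ satisfy $uu'\in G_1$ and $vv'\in G_2$.

Membership in $\mathcal L$ depends on $O(\log n)$ row bits, so it has a DNF of polynomial size in those bits.

## 3 Analysis of Algorithm 1

### 3.1 Success with a Balanced Gadget

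**Proposition 1.** Suppose $H$ is balanced, $K=o(n)$ and $\binom K{\ell-1}\ge N$. For sufficiently small $\eta$, Algorithm 1 outputs $\pi$ with high probability.

*Proof.* Identify the two vertex sets through $\pi$, and let $X_i^h$ be the set of vertices whose $G_i$-label lies in $X^h$. With high probability, $|X_1^h\cap X_2^h|=\Omega(n)$ for all $h$. Condition on such a $\pi$ and on the seeds. By Lemma 6 in Appendix A, it suffices to show that Step 3 makes $o(n)$ errors.

Fix unseeded vertices $u,v$, possibly equal. A *placement* is the edge set of a copy of $H$ in the complete graph, with terminals $(u,\tau)$ or $(v,\tau)$, whose internal vertices avoid $u$, $v$ and the seeds. Let $\gamma\in(0,1]$ be a lower bound for $\operatorname{ex}(F)$ over nonempty proper $F$.

If distinct placements $S,S'$ share an edge, their intersection corresponds to such an $F$. If $F$ touches $r$ internal vertices, there are $O(N^2n^{2k-r})$ pairs of this type. Therefore
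$$\Delta:=\sum_{S\ne S',\ S\cap S'\ne\emptyset}p^{|S\cup S'|}=O(N^2n^{-2\theta-\gamma})=o(1).\tag{3}$$

*False pairs.* Let $u\ne v$. Consider the placements allowed by Step 2 at $u$ in $G_1$ or at $v$ in $G_2$. For each tuple, the expected number present is at least some $\mu'=(2-o(1))\mu$. By Janson's inequality, any $j$ given tuples are all absent from $W_1(u)\cup W_2(v)$ with probability at most $\exp(\Delta-j\mu')$.

Write $U=|W_1(u)\cup W_2(v)|$. Expanding over sets of absent tuples gives, for $z\ge0$,
$$\mathbb E(1+z)^{N-U}\le\exp(\Delta)\,\big(1+z\exp(-\mu')\big)^N.$$
Up to the factor $\exp(\Delta)$, the variable $U$ thus satisfies the lower-tail Chernoff bound of $\mathrm{Bin}(N,1-\exp(-\mu'))$. Hence
$$\mathbb P\{U\le(1-\eta/2)T\}\le\exp(-\Omega(T))=n^{-\omega(1)}.$$
With high probability, no false pair passes Step 3.

*True pairs.* Let $u=v$, and let $I_S$ indicate that Step 2 finds $S$ in at least one graph. For a given tuple, each graph contributes mean $(1+o(1))\mu$. Moreover, $\Omega(n^k)$ placements respect the label classes in both graphs, and each is present in both with probability $(qs)^e$. So the sum of $\mathbb EI_S$ for one tuple is at most $(2-\zeta)\mu$, for a constant $\zeta>0$.

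By (3) and Poisson approximation, $(I_S)$ is within total variation $o(1)$ of a family of independent Poisson variables. Up to this error, $U$ is a sum of independent indicators with total mean at most $N(1-\exp(-(2-\zeta)\mu))$. Since $\mu=O(1)$, this is at most $(1-3\eta)T$ for small $\eta$. Thus each true pair passes with probability $1-o(1)$, and Markov's inequality bounds the number of errors. ∎

### 3.2 Nested Gadgets

Let $\beta$ be irrational. Start from the interval $(0/1,1/1)$ and repeatedly replace one endpoint by the mediant, keeping $\beta$ inside. List the successive left endpoints as $k_t/e_t$, starting from $k_0/e_0=0/1$, and put $\theta_t=\beta e_t-k_t$.

The standard properties of this construction are as follows. The sequences $e_t$ and $k_t$ increase strictly, $\theta_t$ decreases strictly to $0$, and
$$e_tk_{t+1}-e_{t+1}k_t=e_{t+1}\theta_t-e_t\theta_{t+1}=1.\tag{4}$$
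Put $\ell=\lceil1/\beta\rceil$, so that $(e_1,k_1)=(\ell,1)$.

**Lemma 1.** For each $t\ge1$ there is a balanced gadget $H_t$ with $\ell$ terminals, $e_t$ edges and deficiency $\theta_t$. For this gadget, Step 2 has size $O_t(n^{O(\ell)})$ and constant depth. Under (2), its depth is $O_a(1+\log\log(3e_t))$.

*Proof.* Let $H_0$ be a single edge, with deficiency $\theta_0=\beta$. For $t\ge1$, choose $r<t$ with
$$\frac{k_r}{e_r}\le\frac{k_t-1}{e_t}<\frac{k_{r+1}}{e_{r+1}}.\tag{5}$$
By (4), there are integers $i\ge1$ and $j\ge0$ such that
$$(e_t,k_t-1)=i(e_r,k_r)+j(e_{r+1},k_{r+1}),\qquad i\theta_r+j\theta_{r+1}=1+\theta_t.$$
Comparing first coordinates shows that $i+j\ge2$, and that $j=0$ if $r+1=t$.

*Construction.* Take a new internal vertex $w$ and internally disjoint *branches*: $i$ copies of $H_r$ and $j$ copies of $H_{r+1}$.

- Branches that are single edges join $w$ to $y_0,y_1,\dots$ in order. There are at most $\ell$ of them, since $i\beta<1+\beta$ when $r=0$.
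- The first remaining branch has terminals $(w,y_1,\dots,y_{\ell-1})$.
- All other branches have terminals $(w,y_0,\dots,y_{\ell-2})$.

Thus $H_1$ is a star. For $t\ge2$, some branch is not an edge and there are at least two branches. By induction, the graph is simple, every terminal is touched, and every branch touches $w$.

*Balance.* Let $F$ be a nonempty proper edge set. If $F$ avoids $w$, it meets each branch in a proper subset, so $\operatorname{ex}(F)>0$ by induction.

Otherwise $w$ contributes $1$, and each branch contributes at least minus its deficiency. Some branch, say a copy of $H_{t'}$, is incomplete and contributes at least $0$. Hence $\operatorname{ex}(F)\ge\theta_{t'}-\theta_t>0$.

*Computation.* For each $u$ and each gadget in the nesting, tabulate the $\ell$-tuples of vertices on which that gadget can be placed. An entry is an OR, over the unseeded positions of its center other than $u$ in its label class, of an AND over its branches. Disjointness of the classes makes the resulting map injective. Each level of nesting costs constant depth.

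*Number of levels.* Assume (2). Then $\theta_t\ge(2e_t)^{-C}$. For a bound in the other direction, let $k'/e'$ be the right endpoint at the moment $k_t/e_t$ is created. These fractions are Farey neighbors, so
$$e_t(k'-\beta e')+e'\theta_t=1.$$
It follows that $(2e')^{-C}\le1/e_t$, and hence $\theta_t\le1/e'\le2e_t^{-1/C}$. The last bound also holds for $t=0$.

Set $x=e_r$ and $z=1/\theta_r$. We have shown that $z\le(2x)^C$ and $x\le(2z)^C$. By (5), $xz\le e_t$, and by (4), $e_{r+1}\le x+z$. Every branch therefore has at most $2(2e_t)^{C/(C+1)}$ edges. Iterating proves the depth bound. ∎

### 3.3 Completing the Upper Bounds in Theorem 1

We may assume $\kappa<\beta$. Take the first $t$ with $\theta_t<\kappa$. Proposition 1 and Lemma 1 prove part 2.

Under (2), we have $e_{t-1}\le(2/\kappa)^C$, and (4) gives $e_t\le e_{t-1}+1/\kappa$. The depth is therefore $O(\log\log(1/\kappa))$. ∎

## 4 Lower Bound in the Irrational Regime

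Fix $c\ge1$ and $d$. Condition on the seed list and wire it into the circuit. The permutation $\pi$ is then uniform among those extending the seeds.

Let $\mathcal C$ be the class of functions of the adjacency bits computed by $(c,d)$-circuits. A *family* is a subset of $\mathcal C$ whose size is bounded independently of $n$. Implied constants may depend on this bound and on the fixed integer $m$ below. They are uniform over circuits and seeds. It is essential that the exponent $\delta$ below depends on neither the family size nor $m$.

### 4.1 Live Sets and a Bootstrap

For a set $R$ of variables, the *cube of $R$ at $x$* consists of the inputs that agree with $x$ outside $R$. Call $R$ *live* for $\mathcal F$ at $x$ if, for every $z\in R$, some member of $\mathcal F$ depends on $z$ within this cube. Liveness does not depend on $x_R$. Dependence within a cube persists in every larger cube.

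**Lemma 2.** Consider $O(n^2)$ independent bits, where bit $z$ takes its less likely value with probability $\omega_z$. For any $O(1)$ functions of these bits computed in polynomial size and constant depth,
$$\sum_{|R|=m}\mathbb P\{R\text{ is live}\}\prod_{z\in R}\omega_z\le n^{o(1)}.$$

*Proof.* Fix $\epsilon>0$ and generate the input in three stages. First, keep each bit with probability $2\omega_z$, and otherwise give it its likelier value. Second, star each kept bit with probability $n^{-\epsilon}$, and otherwise give it a uniform value. Third, give the starred bits uniform values.

Split the second stage into $d$ equal restrictions, and apply the switching lemma layer by layer with a large constant $t$. Except with probability $n^{O(1)}(O(tn^{-\epsilon/d}))^t=O(n^{-2m})$, every gate then has a decision tree of depth at most $t$.

On this event the functions depend on $O(1)$ starred variables, and these contain every fully starred live set. So the expected number of fully starred live $m$-sets is $O(1)$. The event that $R$ is fully starred is independent of its liveness and has probability $\prod_{z\in R}2\omega_zn^{-\epsilon}$. The sum is thus $O(n^{\epsilon m})$ for every $\epsilon>0$. ∎

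The next lemma carries estimates from zero correlation to full correlation.

**Lemma 3.** Fix $\delta>0$. Suppose that nonnegative differentiable functions $F_m(\mathcal F,t)$ of $t\in[0,1]$ satisfy the following, for all $m\ge1$ and all families.

- (a) $F_m(\mathcal F,0)=O(n^{-2\delta m})$.
- (b) $|\partial_tF_m(\mathcal F,t)|=O\big(F_{m+1}(\mathcal F,t)+F_{m+2}(\mathcal F,t)\big)$.
- (c) If each member of $\mathcal F$ is a function of members of $\mathcal H\subseteq\mathcal C$, then $F_m(\mathcal F,t)\le\sum_{\mathcal F'\subseteq\mathcal H,\,|\mathcal F'|\le2m}F_m(\mathcal F',t)$.
- (d) If $\mathcal F$ consists of input variables, then $F_m(\mathcal F,t)$ does not depend on $t$.

Then $F_m(\mathcal F,t)=O(n^{-2\delta m})$ uniformly in $t$.

*Proof.* Let $\mathcal C_0$ be the set of input variables. Let $\mathcal C_{h+1}$ consist of the members of $\mathcal C$ that are functions of at most $n^{\delta/2}$ members of $\mathcal C_h$.

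Then $\mathcal C=\mathcal C_h$ for a constant $h$. Indeed, each gate can be split into a tree of fan-in at most $n^{\delta/2}$ and constant height. Every intermediate function is an AND or OR of some of the original wires, and so belongs to $\mathcal C$.

We prove the conclusion for families in $\mathcal C_h$ by induction on $h$, for all $m$ at once. The case $h=0$ follows from (a) and (d). For $\mathcal F\subseteq\mathcal C_{h+1}$, property (c) and the induction hypothesis give
$$F_M(\mathcal F,t)=O\big((n^{\delta/2})^{2M}n^{-2\delta M}\big)=O(n^{-\delta M}).$$
In particular, $F_{2m}$ and $F_{2m+1}$ are $O(n^{-2\delta m})$. Now integrate (b) and use (a), successively for the indices $2m-1,2m-2,\dots,m$. The same bound follows for each of them. ∎

### 4.2 Live Sets of Independent Graphs

Let $\mathbb Q$ make all adjacency bits of both graphs independent $\mathrm{Bern}(q)$. Regard a set $R$ of variables as a graph on the disjoint union of the two vertex sets. Let $\nu(R)$ count its unseeded vertices, and put
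$$w(R)=n^{-\nu(R)/2}q^{|R|/2}.$$
Define
$$\delta_0=\frac\beta2,\qquad B_i=\Big\lceil\frac{2c}{\delta_{i-1}}\Big\rceil,\qquad \gamma_i=\min_{1\le j\le B_i}\|j\beta\|,\qquad \delta_i=\frac{\gamma_i}{4B_i},\qquad\delta=\delta_d.\tag{6}$$
These numbers are positive because $\beta$ is irrational, and $\delta_i\le\delta_{i-1}/2$.

Write $x+Y$ for $x$ with the bits in $Y$ set to $1$. A *block* of $g$ at $x$ is an inclusion-minimal set $S$ with $g(x+S)\ne g(x)$. Given a circuit and $m$, call $x$ *tame* if, whenever $|Y|,j\le m$, every gate has at most $n^\delta q^{-j}$ blocks of size $j$ at $x+Y$.

**Lemma 4.** For a circuit of size $O(n^c)$ and depth $d$, we have $\mathbb Q\{x\text{ is not tame}\}=n^{-\omega(1)}$.

*Proof.* Fix $g,Y,j$, and let $Z$ count the blocks in question. The union of $r$ such blocks is live at $x$ for the function $x\mapsto g(x+Y)$. It has at most $jr$ elements and arises from $O(1)$ tuples of blocks. By Lemma 2, $\mathbb EZ^r\le n^{o(1)}q^{-jr}$.

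Thus $\mathbb Q\{Z>n^\delta q^{-j}\}\le n^{-\delta r+o(1)}$ for every fixed $r$. Take a union bound over the polynomially many choices of $g,Y,j$. ∎

**Lemma 5.** If $K\le n^{\delta/2}$, then for every family $\mathcal F$ and every fixed $m$,
$$\sum_{|R|=m}w(R)\,\mathbb Q\{R\text{ is live for }\mathcal F\}=O(n^{-\delta m}).$$

*Proof.* Compute $\mathcal F$ by one circuit of size $O(n^c)$, using only OR gates and negated wires. The event $x_R=0$ is independent of liveness and has probability $1-o(1)$. By Lemma 4, it suffices to prove the following deterministic claim.

> Fix a tame $x$. For any bounded set $\mathcal F$ of gates of depth at most $i$, and any $m'\le m$, the live $m'$-sets $R$ with $x_R=0$ have total weight $O(n^{-\delta_im'})$.

For $i=0$ there are $O(1)$ such sets, each of weight at most $q^{m'/2}$. Let $i\ge1$. A *child* is the function on a wire entering a gate of $\mathcal F$; an input gate is its own child. We split each live $R$ into an initial set followed by small blocks, and sum over these decompositions.

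*The initial set.* For a child $h$, let $D(h)$ be the set of variables on which $h$ depends in the cube of $R$. Start from the empty set. As long as some $D(h)$ has at least $B_i$ variables outside the current set, add it. Call the result $U_0$.

The chosen children depend only on $U_0$ within this cube. So $U_0$ is live at $x$ for at most $|U_0|/B_i$ gates of depth at most $i-1$. By induction, the possible sets $U_0$ of size $u$ have total weight
$$O\big(n^{cu/B_i}n^{-\delta_{i-1}u}\big)=O(n^{-\delta_iu}).\tag{7}$$
Every child satisfies $|D(h)\setminus U_0|<B_i$.

*The next block.* Suppose the current set $U$ satisfies $U_0\subseteq U\subsetneq R$. Since $R$ is live, there are $g\in\mathcal F$ and $Y\subseteq U$ such that $g$ is nonconstant on the cube of $R\setminus U$ at $x'=x+Y$.

- If $g(x')=0$, choose a block $S\subseteq R\setminus U$ of $g$ at $x'$. Some child $h$ of $g$ equals $1$ at $x'+S$. By minimality, $S\subseteq D(h)$.
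- If $g(x')=1$, let $h$ be the first child of $g$ with $h(x')=1$. This child vanishes somewhere in the cube, so it has a block $S\subseteq R\setminus U$ at $x'$. Again $S\subseteq D(h)$.

In both cases $1\le|S|<B_i$. Moreover, $S$ is a block at $x+Y$ of a gate determined by $(g,Y)$, and given $U$ there are $O(1)$ choices of $(g,Y)$. Add $S$ to $U$ and continue.

*The weight of a block.* Fix $U$, and consider blocks $S$ with $j$ variables and $\nu$ unseeded vertices not touched by $U$. Adding such a block multiplies the weight by $n^{-\nu/2}q^{j/2}$.

Counting endpoints bounds their number by $O(n^\nu(K+1)^{2j})=O(n^{\nu+\delta j})$. Tameness bounds it by $O(n^\delta q^{-j})$. Since $\delta j\le\gamma_i/4$, the multipliers sum to at most
$$O(n^{\gamma_i/4})\min\big\{n^{(\nu-\beta j)/2},\,n^{(\beta j-\nu)/2}\big\}=O(n^{-\gamma_i/4})=O(n^{-\delta_ij}).\tag{8}$$
Here we used $|\nu-\beta j|\ge\gamma_i$.

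Multiply (7) by the successive bounds (8), and sum over the $O(1)$ choices of the parameters $u,j,\nu$. This proves the claim. ∎

### 4.3 Completing the Proof of Theorem 1

For a vertex pair $e$ of $G_2$, let $\hat e$ consist of the two bits $G_2(e)$ and $G_1(\pi e)$. Under $\mathbb P_t$, given $\pi$, these pairs of bits are independent, with marginals $\mathrm{Bern}(q)$ and covariance $t\chi$, where $\chi=qs-q^2\le q$. Thus $\mathbb P_1$ is the model. Under $\mathbb P_0$, the graphs have law $\mathbb Q$ and are independent of $\pi$.

For any function $\Phi$ of the graphs and $\pi$,
$$\frac d{dt}\mathbb E_t\Phi=\chi\sum_e\mathbb E_tD_e\Phi,\qquad D_e\Phi=\Phi_{11}-\Phi_{10}-\Phi_{01}+\Phi_{00},\tag{9}$$
where the subscripts prescribe the bits of $\hat e$. Put $\hat S=\bigcup_{e\in S}\hat e$ and
$$F_m(\mathcal F,t)=q^m\sum_{|S|=m}\mathbb P_t\{\hat S\text{ is live for }\mathcal F\}.$$
Assuming $K\le n^{\delta/2}$, we check the hypotheses of Lemma 3.

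(a) For an edge set $S'$ on $V(G_1)$, the probability that $\pi(S)=S'$ is $O(n^{-\nu(S)})$. It is zero unless $\nu(S')=\nu(S)$. So $q^m\,\mathbb P\{\pi(S)=S'\}=O(w(S\sqcup S'))$, and Lemma 5 applies with $2m$ variables.

(b) Let $\Phi$ indicate that $\hat S$ is live. It is determined by the truth tables of $\mathcal F$ on the cube of $\hat S$. If $D_e\Phi\ne0$, then $e\notin S$, and $\Phi$ depends on both bits of $\hat e$. Also, $\Phi=1$ for some setting of those bits. Hence $\hat S\cup\hat e$ is live. As $|D_e\Phi|\le2$, equation (9) gives $|\partial_tF_m|\le2(m+1)F_{m+1}$.

(c) For each of the $2m$ variables, choose a member of $\mathcal H$ that depends on it within the cube.

(d) For input variables, liveness does not depend on the graphs.

Lemma 3 and (9) now show that every $f\in\mathcal C$ satisfies
$$|\mathbb E_1f-\mathbb E_{\mathbb Q}f|\le2\sup_tF_1(\{f\},t)=O(n^{-2\delta}).\tag{10}$$

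Fix an unseeded $v$, and let $f_u$ indicate that $\hat\pi(v)=u$. After increasing $c$ and $d$ by one, we have $f_u\in\mathcal C$. Conditioning on $\pi(v)=u$ amounts to adding one seed. So for $K\le n^{\delta/3}$, equation (10) gives
$$\mathbb P\{\hat\pi(v)=\pi(v)\}\le\frac1{n-K}\sum_u\mathbb E_{\mathbb Q}f_u+O(n^{-2\delta})=O(n^{-2\delta}),$$
because $\sum_uf_u\le1$. This proves part 1 with $\kappa=\delta/3$.

Under (2), the recursion (6) gives $\log(1/\delta_i)\le(C+1)\log(1/\delta_{i-1})+O_{a,c}(1)$. Thus $\log\log(1/\delta)=O_{a,c}(d)$. Recovery from $\lceil n^\kappa\rceil$ seeds requires $\kappa\ge\delta/3$, which gives the lower bound in part 3. ∎

## 5 Analysis of Algorithm 2 in the Rational Regime

*Proof of Theorem 2.* We first check that $H$ is balanced. Here $\beta=k/(k+\ell)$, so $\theta=0$. A connected edge set that does not contain the whole cycle is an arc of $r$ vertices with $i<r\ell/k+1$ pendant edges. It has
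$$\operatorname{ex}=\frac{r\ell-k(i-1)}{k+\ell}>0.$$
A proper edge set containing the cycle also has positive $\operatorname{ex}$, and $\operatorname{ex}$ is additive over components. Note also that $\binom{K_0}{\ell-1}\ge N$.

*Finding seeds.* Identify vertices and condition on $\pi$ as in Proposition 1. Let $Y$ be the set of vertices outside all the $X_i^h$, so that $|Y|\ge n/3$. Steps 1–3 of Algorithm 1 do not depend on edges inside $Y$. Choose disjoint subsets $Y_0,\dots,Y_{K_0}$ of $Y$, each of size $\lfloor n/\log n\rfloor$. Fix $M=\lfloor|Y_0|/\ell\rfloor$ disjoint $\ell$-tuples in $Y_0$.

Call a tuple *rich* if, for every $1\le i\le K_0$, the graph $G_1^*\cap G_2$ has a copy of $H$ with these terminals and with its cycle in $Y_i$. Let $\rho_i$ be the conditional probability of the $i$-th event given the edges inside $Y_i$. It is the same for all tuples.

The expected number of copies in the $i$-th event is some $\mu_*=\Theta(\log^{-k}n)$. Apply Poisson approximation to one tuple and to two tuples, bounding overlaps as in (3). The events for two tuples are conditionally independent, so
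$$\mathbb E(1-\rho_i)^j=\exp(-j\mu_*)+O(n^{-\gamma}),\qquad j=1,2.$$
Hence $\operatorname{Var}\rho_i=O(n^{-\gamma})$. With high probability, $\rho_i\ge\log^{-k-1}n$ for all $i$.

Given the edges inside the sets $Y_i$, the tuples are rich independently, each with probability $\prod_i\rho_i$. So with high probability at least $M\exp(-\log^{1/3}n)$ of them are rich. Choose one uniformly, and choose a cycle vertex $z_i$ from a copy in each $Y_i$. These choices use only edges inside $Y$. The proof of Proposition 1 therefore shows that Algorithm 1 succeeds with seeds $z_1,\dots,z_{K_0}$.

*Describing the seeds.* A fixed tuple supports $O(1)$ copies of $H$ in $G_0$ in expectation. So the expected number of our tuples supporting more than $\exp(\sqrt{\log n})$ copies is $O(M\exp(-\sqrt{\log n}))$. By comparison with the number of rich tuples, with high probability the chosen tuple is not among them.

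In each graph, then, at most $k\exp(\sqrt{\log n})$ vertices are internal to a copy with the chosen terminals. The difference of two labels has at most $\log_2n$ prime factors. Thus some prime below $\exp(2\sqrt{\log n})$ separates the label of $z_i$ from all the other candidates. Consequently, one guess produces exactly these seeds and outputs $\pi$.

By Lemma 7, with high probability $\pi$ passes Step 3, and every bijection that passes has at most $s^2n/8$ errors. Lemma 6 completes the proof. ∎

## 6 Analysis in the Constant Density Regime

### 6.1 Success of Algorithm 3

Let $\Lambda(y)=\sup_{t\ge0}(ty-\psi(1+t))$. This is the upper-tail rate function of $\log\lambda$ under $(p_{xy})$. It is convex and vanishes for $y\le I$.

We have $\psi(1+t)\ge0$ for $0\le t\le1$, and $\psi(1+t)\ge(t-1)J$ for $t>1$. So $\Lambda(J)\le J$, and convexity gives $\Lambda(y)<y$ for $0<y<J$. Put $\sigma=(1+\epsilon)/J$. By continuity, we can choose $1/\sigma<y<y'<J$ with $\sigma\Lambda(y')<1$. Cramér's theorem gives
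$$n\rho\ge n^{1-\sigma\Lambda(y')-o(1)}=n^{\Omega(1)}.$$

True pairs enter $\mathcal L$ independently, so with high probability $(1+o(1))n\rho$ of them do. A false pair has independent rows. By a change of measure, it enters with probability at most $\rho\exp(-Ky)$. Since $\sigma y>1$, with high probability $\mathcal L$ contains $o(n\rho)$ false pairs.

Edges between unseeded vertices are independent of $\mathcal L$. By the Chernoff bound, the score in Step 2 is $(qs+o(1))n\rho$ for all true pairs and $(q^2+o(1))n\rho$ for all false pairs. As $qs>q^2$, this proves Theorem 3(2). ∎

### 6.2 Completing the Proof of Theorem 3

Under the hypothesis of part 1, choose $r>2$ and $\delta>0$ such that, for large $n$,
$$\big(n^{2-r}\exp((K+1)\psi(r))\big)^{1/r}\le n^{-3\delta}.\tag{11}$$
The following argument applies with either $K$ or $K+1$ seeds.

Condition also on the edges between seeds. Given $\pi$, the remaining input splits into independent *units*. There is a unit $\hat e$ for each unseeded pair $e$, and a unit consisting of the rows of $v$ and $\pi(v)$ for each unseeded $v$. Under $\mathbb P_t$, each unit independently has its true law with probability $t$, and the product of its marginals otherwise.

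Give every unseeded vertex $z$ of either graph two auxiliary rows $\xi_z^0,\xi_z^1$, with independent $\mathrm{Bern}(q)$ entries. For a set $A$ of unseeded vertices of $G_2$, the *cube of $A$* has the following free variables:

- the edges inside $A$ and inside $\pi(A)$;
- for each $z\in A\sqcup\pi(A)$, a selector bit that replaces the row of $z$ by $\xi_z^0$ or $\xi_z^1$.

Call $A$ *covered* if every vertex of $A\sqcup\pi(A)$ is incident to a free variable on which some member of $\mathcal F$ depends in this cube. A selector is incident to its own vertex. Define
$$W_A=\prod_{v\in A}\big(1+L(\xi^0_{\pi(v)},\xi_v^0)\big),\qquad F_m(\mathcal F,t)=\mathbb E_t\sum_{|A|=m}W_A\mathbf 1\{A\text{ is covered}\}.$$
Property (c) of Lemma 3 follows by choosing one function for each of the $2m$ vertices. Property (d) holds as before.

*Property (a).* At $t=0$, sum over the restriction $\phi=\pi|_A$, each value of which has probability $O(n^{-m})$. We may realize every actual row by a uniform selector between its two auxiliary rows. This does not change the expectation of any summand.

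Given the auxiliary rows, $\mathcal F$ then consists of constant-depth functions of edges and selectors. If $(A,\phi)$ is covered, the free variables on which $\mathcal F$ depends form a live set of bounded size. This set determines $A$ and $\phi(A)$. By Lemma 2, the expected number of covered pairs $(A,\phi)$ is $n^{o(1)}$.

There are at most $n^{2m}$ pairs $(A,\phi)$, and $\mathbb EW_A^r=O(\exp(mK\psi(r)))$. Hölder's inequality and (11) give
$$F_m(\mathcal F,0)\le n^{-m+o(1)}\big(n^2\exp(K\psi(r))\big)^{m/r}=O(n^{-2\delta m}).$$

*Property (b).* Let $\Phi$ indicate that $A$ is covered, and differentiate one unit at a time. Units inside $A$ contribute nothing.

Consider the row unit of $v\notin A$. Its density with respect to the product law is $1+t(L-1)$, and $L-1$ has mean zero given either row. Its contribution is therefore
$$\mathbb E\Big[W_A\big(L(\xi^0_{\pi(v)},\xi^0_v)-1\big)(\Phi_{00}-\Phi_{01}-\Phi_{10}+\Phi_{11})\Big],$$
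where the subscripts select the auxiliary rows of $\pi(v)$ and $v$. If the mixed difference is nonzero, then $A\cup\{v\}$ is covered. Since $|L-1|\le1+L$, these terms total $O(F_{m+1})$.

Next consider an edge unit $e\not\subseteq A$. Replace the actual rows of the new vertices, in both graphs, by their rows $\xi^0$. The density of the replaced rows is at most $W_{A\cup e}/W_A$. After the replacement, $D_e\Phi\ne0$ implies that $A\cup e$ is covered. These terms total $O(F_{m+1}+F_{m+2})$.

Lemma 3 now applies. The same differentiation with $A=\emptyset$ and $\Phi=f$ shows that $|\mathbb E_1f-\mathbb E_0f|=O(n^{-2\delta})$ for $f\in\mathcal C$. We can then average over the edges between seeds.

Finally, define $f_u$ as in Section 4.3, and add $(v,u)$ as a seed. The law $\mathbb P_0$ for the enlarged seed list has density $L_{uv}$ with respect to the original $\mathbb P_0$. Hence
$$\mathbb P\{\hat\pi(v)=\pi(v)\}\le\frac{\mathbb E_0\sum_uL_{uv}f_u}{n-K}+O(n^{-2\delta}).$$
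The numerator is at most $\mathbb E_0\max_uL_{uv}\le(n\exp(K\psi(r)))^{1/r}$. By (11), the right side is $O(n^{-2\delta})$. ∎

## Appendix A: Cleanup and Verification

These arguments are standard; compare [MRT] and [CK]. Assume $a<1$, and identify vertices through $\pi$.

**Lemma 6.** With high probability, the cleanup returns $\pi$ from every map $\phi$ with at most $s^2n/8$ errors.

*Proof.* With high probability, all degrees of $G_1^*\cap G_2$ exceed $0.9nps^2$, and all codegrees of $G_0$ are $o(np)$. By the matrix Bernstein inequality [Tr], the adjacency matrix $A_0$ of $G_0$ also satisfies $\|A_0-p\mathbf 1\mathbf 1^\top\|_{\rm op}=O(\sqrt{np\log n})$.

Let $B$ be the set of errors. If $v$ has at most $nps^2/4$ neighbors in $B$ in $G_0$, then its true score exceeds $0.65nps^2$ and its false scores are below $0.3nps^2$. So $v$ is matched correctly.

At every other $v$, the vector $(A_0-p\mathbf 1\mathbf 1^\top)\mathbf 1_B$ is at least $nps^2/8$. There are thus $O(|B|\log n/(np))$ such vertices. After $\lfloor1/a\rfloor+1$ rounds no error remains. ∎

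**Lemma 7.** With high probability, $\pi$ preserves $(1+o(1))n^2ps^2/2$ edges, and every bijection that agrees with $\pi$ on exactly $xn$ vertices preserves at most $(x^2+o(1))n^2ps^2/2$ edges.

*Proof.* By the Chernoff bound and a union bound, every vertex set $A$ spans $|A|^2ps^2/2+o(n^2p)$ edges of $G_1^*\cap G_2$. Apart from pairs of fixed vertices, a bijection $\phi$ fixes at most $n/2$ vertex pairs.

The couples $(e,\phi e)$ with $\phi e\ne e$ split into three classes of disjoint couples. In each class, the number of couples contained in $G_0$ is dominated by $\mathrm{Bin}(n^2,p^2)$. It exceeds $n^2p/\log n$ with probability at most $2^{-n^2p/\log n}=o(1/n!)$. Take a union bound over $\phi$. ∎

## Appendix B: Results Used from the Literature

**Approximate counting [St, Aj].** For any threshold $T$ and at most $n^2$ input bits, there is a circuit of size $n^{O(1)}$ and depth $O(1)$ that outputs $0$ if at most $T$ bits equal $1$, and outputs $1$ if more than $(1+1/\log n)T$ do. The implied constants are absolute.

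**Switching lemma [Ha, Be].** Leave each variable of a width-$w$ DNF or CNF free with probability $\rho$, and fix the others uniformly. The restricted function has decision-tree depth at least $t$ with probability at most $(C\rho w)^t$, for an absolute constant $C$.

**Janson's inequality [JLR].** Suppose each event $E_i$ requires a given set of independent coins to show $1$. Then no $E_i$ occurs with probability at most $\exp(-\sum_i\mathbb P(E_i)+\Delta)$, where $\Delta$ sums $\mathbb P(E_i\cap E_j)$ over distinct events sharing a coin.

**Poisson approximation [AGG].** Suppose each indicator $I_i$ is independent of the collection of indicators outside a neighborhood $\mathcal N_i\ni i$. Then $(I_i)$ is within total variation
$$O\Big(\sum_i\sum_{j\in\mathcal N_i}\mathbb EI_i\,\mathbb EI_j+\sum_i\sum_{j\in\mathcal N_i\setminus\{i\}}\mathbb E[I_iI_j]\Big)$$
of a family of independent Poisson variables with the same means.

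## References

- [AGG] R. Arratia, L. Goldstein, L. Gordon. Two moments suffice for Poisson approximations. *Ann. Probab.*, 1989.
- [Aj] M. Ajtai. Approximate counting with uniform constant-depth circuits. *Advances in Computational Complexity Theory*, 1993.
- [AYZ] N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.
- [BCL+] B. Barak, C.-N. Chou, Z. Lei, T. Schramm, Y. Sheng. (Nearly) efficient algorithms for the graph matching problem on correlated random graphs. arXiv:1805.02349.
- [Be] P. Beame. A switching lemma primer. Technical report, 1994.
- [BMP] B. Bollobás, D. Mitsche, P. Prałat. Metric dimension for random graphs. arXiv:1208.3801.
- [CK] D. Cullina, N. Kiyavash. Improved achievability and converse bounds for Erdős–Rényi graph matching. *SIGMETRICS*, 2016.
- [DDL] J. Ding, H. Du, Z. Li. Low-degree hardness of detection for correlated Erdős–Rényi graphs. arXiv:2311.15931.
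- [DL] J. Ding, Z. Li. A polynomial-time iterative algorithm for random graph matching with non-vanishing correlation. arXiv:2306.00266.
- [Ha] J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.
- [HZ] T. Hershko, M. Zhukovskii. First order distinguishability of sparse random graphs. arXiv:2405.09146.
- [JLR] S. Janson, T. Łuczak, A. Ruciński. *Random Graphs*. Wiley, 2000.
- [Li] Z. Li. Computational lower bounds for correlated random graphs via algorithmic contiguity. arXiv:2502.09832.
- [LRR] Y. Li, A. Razborov, B. Rossman. On the AC⁰ complexity of subgraph isomorphism. *SIAM J. Comput.*, 2017.
- [MRT] C. Mao, M. Rudelson, K. Tikhomirov. Exact matching of random graphs with constant correlation. arXiv:2110.05000.
- [MWXY] C. Mao, Y. Wu, J. Xu, S. H. Yu. Random graph matching at Otter's threshold via counting chandeliers. *STOC*, 2023.
- [MX] E. Mossel, J. Xu. Seeded graph matching via large neighborhood statistics. arXiv:1807.10262.
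- [Ro] B. Rossman. On the constant-depth complexity of $k$-clique. *STOC*, 2008.
- [RV] A. Ruciński, A. Vince. Strongly balanced graphs and random graphs. *J. Graph Theory*, 1986.
- [SS] S. Shelah, J. Spencer. Zero-one laws for sparse random graphs. *J. Amer. Math. Soc.*, 1988.
- [St] L. Stockmeyer. On approximation algorithms for #P. *SIAM J. Comput.*, 1985.
- [Tr] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [WWW] Z. Wang, W. Wang, L. Wang. Efficient algorithms for attributed graph alignment with vanishing edge correlation. arXiv:2308.09210.
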